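# The Exact Threshold for Data Clustering via Innovation Search

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when Innovation Pursuit (iPursuit) builds an affinity matrix with no false connections. Li, Rahmani and Li gave sufficient conditions that call for incoherent innovative components and densely sampled clusters. We first replace them with an exact deterministic criterion. We then evaluate the criterion for random data and obtain a sharp threshold for every arrangement of subspaces satisfying the Innovation Assumption, at any sampling density bounded away from one. The threshold is computed by convex optimization over $K-1$ variables, where $K$ is the number of clusters. If the innovative components are linearly independent, it has a closed form that does not involve their coherence. For random subspaces we obtain a closed form that also covers ambient dimensions too small for such independence.

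## I. Introduction

In subspace clustering, the data lie in a union of unknown linear subspaces, and the task is to group the points by subspace. Many algorithms compute an affinity matrix and pass it to spectral clustering. The usual theoretical goal is an *error-less* affinity matrix, in which points from different clusters have zero affinity. This is hardest to achieve when the subspaces share most of their dimensions.

### A. Previous Work

Sparse Subspace Clustering [5], [6] and thresholding [7] have guarantees when the affinity between subspaces is small, and $K$-subspaces has been analyzed at constant affinity [8]. A necessary and sufficient condition for subspace-preserving sparse representation appears in [9].

Rahmani and Atia [2], [3] proposed iPursuit for heavily intersecting subspaces. The closest work to ours is that of Li, Rahmani and Li [1]. They consider $K$ subspaces of dimension $m$ with a common part of dimension $s$ and $n$ points in each. For orthogonal innovative components and $n/m\to\infty$, their conditions allow $s/m$ up to at most $2/(2+\pi)\approx0.39$. Their semi-random result needs $n>2\pi m$, and their conditions never hold for two intersecting subspaces.

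Rahmani [4] later dropped the Innovation Assumption and bounded the ratio of true to false connection weights. That guarantee permits false connections. The conditions in [1], [2], [4] are all sufficient conditions, without converses.

We borrow several ideas. Comparing iPursuit with a program restricted to the innovation subspace is due to [2], and dual certificates for subspace clustering are used in [6]. The two-sided use of Gordon's inequality [10] comes from [11], [12]. The pair of processes for several Gaussian blocks is from [13].

### B. Contributions

Theorem 1 gives an exact deterministic criterion. It implies that the first of the two conditions in [1, Theorem 1] can be replaced by linear independence, and that the second can be relaxed by a factor of at least $\sqrt{K-1}$.

Theorem 2 is our main result. It gives matching success and failure conditions in the semi-random model. The subspaces may intersect in any pattern and at arbitrarily small angles, an innovation may be one-dimensional, and $n/m$ may be any constant above one.

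Theorem 3 evaluates the threshold in the fully random model. There, asymptotically, either all optimal directions succeed or all of them fail.

### C. Notation and Definitions

The data matrix $D\in\mathbb R^{M\times N}$ has unit columns. Cluster $k$ forms the submatrix $D_k$ and spans $\mathcal S_k$, which has orthonormal basis $U_k$ and projector $P_k$. The remaining columns form $D_{-k}$ and span $\mathcal S_{-k}$. We assume $K\ge2$ and put $L=K-1$. Define
$$\mathcal I_k=\mathcal S_k\cap\mathcal S_{-k},\qquad \mathcal J_k=\mathcal S_k\cap\mathcal I_k^\perp,\qquad r_k=\dim\mathcal J_k .$$
A point of cluster $k$ is written $d_i=a_i+b_i$, with $a_i\in\mathcal I_k$ and $b_i\in\mathcal J_k$. Unmarked norms are Euclidean or spectral. For $w$ in the range of a matrix $A$, let
$$\gamma(w;A)=\min\{\|y\|_\infty: Ay=w\}.$$
By duality, $\gamma(w;A)\le t$ if and only if $c^Tw\le t\|A^Tc\|_1$ for all $c$.

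## II. Analysis of the iPursuit Method

### A. The iPursuit Algorithm

For each point $d_i$, iPursuit solves
$$\min_c\ \|D^Tc\|_1\quad\text{s.t.}\quad c^Td_i=1. \tag{1}$$
It takes $|c^TD|$ as row $i$ of the affinity matrix $W$, sparsifies the rows, and applies spectral clustering to $W+W^T$.

**Definition 1.** An optimal direction $c$ for a point of cluster $k$ is *proper* if $c^TD_{-k}=0$. We call iPursuit *error-less* if every optimal direction of every point is proper.

As in [1], this property concerns $W$ before sparsification. Its failure need not cause a clustering error.

### B. Data Model and Innovation Assumption

The *Innovation Assumption* says that $r_k\ge1$ for all $k$. It is necessary, since no direction for cluster $k$ can be proper when $r_k=0$.

To compare with [1], write $U_k=[U,\hat U_k]$, where $U$ spans a common subspace of dimension $s$. We use the three models of [1].

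1. *Deterministic:* the subspaces and points are arbitrary.
2. *Semi-random:* the subspaces are arbitrary of dimension $m$. Each carries $n$ independent points, uniform on its unit sphere.
3. *Fully random:* in addition, the spans of the $\hat U_k$ are independent uniform subspaces of $\mathrm{span}(U)^\perp$ of dimension $\hat m=m-s$.

We also need the parameters of [1]. Let $h_1$ and $h_2$ be the minimum and maximum of $\|D_k^Tu\|_1$ over $k$ and unit $u\in\mathcal S_k$. Let $t_1$ be the largest cosine of an angle between some $\mathrm{span}(\hat U_k)$ and the sum of the others. Thus $t_1<1$ means exactly that the innovative components are linearly independent. Let $t_2=\max_{k\ne l}\|\hat U_k^T\hat U_l\|$. Let $t_3$ be the largest norm of the projection of a point of a cluster $k$ onto $\mathcal S_{-k}$. The conditions of [1, Theorem 1] are
$$h_1\sqrt{1-(K-2)t_2}\ge h_2\Big(\tfrac{t_3}{\sqrt{1-t_3^2}}+t_1\Big),\qquad h_1\sqrt{K-1}\ge h_2\Big(\tfrac{t_3}{\sqrt{1-t_3^2}}+1\Big). \tag{2}$$

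### C. Theoretical Guarantees with the Deterministic Model

Let $d_i$ belong to cluster $k$, with $b_i\neq0$. (If $b_i=0$, no direction is proper.) Let $\mathcal Z_i$ be the set of maximizers of
$$\max_z\ z_i\quad\text{s.t.}\quad \sum_j z_jb_j=0,\quad |z_j|\le1\ \ (j\ne i), \tag{3}$$
where $j$ runs over cluster $k$. For such $z$ we have $D_kz\in\mathcal I_k$, so we may define
$$\kappa_i=\min_{z\in\mathcal Z_i}\gamma(D_kz;D_{-k}).$$

**Theorem 1.** *(a) If $\kappa_i<1$, every optimal direction for $d_i$ is proper. If $\kappa_i=1$, at least one is. If $\kappa_i>1$, none is.*

*(b) iPursuit is error-less if*
$$t_1<1\qquad\text{and}\qquad (K-1)\,h_1\sqrt{1-t_3^2}>h_2. \tag{4}$$

If $t_3>0$, the first inequality of (2) forces $t_1<1$, and the second forces $\sqrt{K-1}\,h_1\sqrt{1-t_3^2}>h_2$. If $t_3=0$, the subspaces are orthogonal and all $\kappa_i$ vanish. Hence Theorem 1 contains [1, Theorem 1].

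### D. Theoretical Guarantees with the Semi-Random Model

We work in the regime
$$n\to\infty,\qquad m\le(1-\eta)n,\qquad K=o(n/\log n), \tag{5}$$
with $\eta>0$ fixed. Subject to this, all dimensions and subspaces may depend on $n$ arbitrarily.

Let $Z\sim N(0,1)$. For $x\in[0,1)$, define $\tau(x)$ by $\mathbb P(|Z|\le\tau(x))=x$, and set
$$\alpha(x)=\frac{x}{\tau(x)},\qquad F(x)=\alpha(x)\,\mathbb E\big(|Z|-\tau(x)\big)_+ ,$$
with $\alpha(0)=\sqrt{2/\pi}$ and $F(0)=2/\pi$.

The other subspaces act on cluster $k$ through one deterministic norm. For positive weights $p=(p_l)_{l\ne k}$, let
$$H_p=\sum_{l\ne k}\frac{P_l}{p_l},\qquad Q_p(w)=w^TH_p^+w,\qquad x_l(p)=\frac{\mathrm{tr}(P_lH_p^+)}{np_l},$$
where $H_p^+$ is the pseudoinverse. Since $P_l/p_l\preceq H_p$, we have $0<x_l(p)\le m/n$. For $w\in\mathcal S_{-k}$, define
$$\Psi(p)=\sum_{l\ne k}p_lF(x_l(p)),\qquad \nu_k(w)^2=\sup_p\frac{Q_p(w)}{\Psi(p)} .$$
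We show below that $t^2\Psi(p)-Q_p(w)$ is convex in $p$. Testing $\nu_k(w)\le t$ is therefore a convex problem in $K-1$ variables.

**Theorem 2.** *Assume the semi-random model, the Innovation Assumption and (5). Let*
$$\Gamma=\max_k\ \max_{i\text{ in cluster }k}\ \alpha\Big(\frac{r_k}{n}\Big)\frac{\nu_k(a_i)}{\|b_i\|}.$$
*Then $\max_i\kappa_i=(1+o_P(1))\,\Gamma$. Consequently, for every fixed $\varepsilon>0$,*
$$\mathbb P(\Gamma\le1-\varepsilon\text{ and iPursuit is not error-less})\to0,$$
$$\mathbb P(\Gamma\ge1+\varepsilon\text{ and iPursuit is error-less})\to0 .$$
*The convergence is uniform over the arrangements of subspaces.*

The statistic $\Gamma$ is a maximum of independent terms, one for each point. In the setting of [1] it is explicit. Put $x_0=(\hat m+s/L)/n$.

**Corollary 1.** *If in addition $t_1<1$, then*
$$\Gamma=\frac{\alpha(\hat m/n)}{(K-1)\sqrt{F(x_0)}}\ \max_i\frac{\|a_i\|}{\|b_i\|}.$$
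*If also $\hat m/\log n\to\infty$, the threshold is*
$$\frac{s}{m-s}=(K-1)^2\,\frac{F(x_0)}{\alpha(\hat m/n)^2}. \tag{6}$$
*That is, the probability that iPursuit is error-less tends to one if the left side is at most $1-\varepsilon$ times the right side, and to zero if it is at least $1+\varepsilon$ times the right side.*

For noiseless data, the angles between independent innovative components thus have no effect on the threshold. The table lists rounded solutions $s/m$ of (6).

| | $K=2$ | $K=3$ | $K=5$ | $K=10$ | Guarantee of [1] |
|---|---|---|---|---|---|
| $n=2m$ | 0.272 | 0.687 | 0.925 | 0.987 | none |
| $n/m\to\infty$ | 0.500 | 0.800 | 0.941 | 0.988 | at most 0.389 |

An error-less matrix also identifies the clusters when $n\ge2r_k$ for all $k$, which is automatic if $s\ge m/2$. Indeed, almost surely any $r_k$ of the $b_j$ are independent, so a proper direction is orthogonal to at most $r_k-1$ points of its own cluster. Every connected component of the unsparsified graph $W+W^T$ then contains more than half of a cluster, and so equals that cluster.

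### E. Theoretical Guarantees with the Fully Random Model

**Theorem 3.** *Assume the fully random model and (5), and let $r=\min\{\hat m,\ M-s-L\hat m\}$. If $r\le0$, almost surely no direction is proper. If $r/\log n\to\infty$, define $\Gamma_0\ge0$ by*
$$\Gamma_0^2=\frac{\alpha(r/n)^2}{F(x_0)}\cdot\frac{rs+(K-1)(\hat m-r)(M-m)}{(K-1)^2r^2}.$$
*Then $\max_i|\kappa_i-\Gamma_0|=o_P(1+\Gamma_0)$. Hence, with probability tending to one, all optimal directions are proper if $\limsup\Gamma_0<1$, and none is proper if $\liminf\Gamma_0>1$.*

Theorem 3 of [1] asks for $(K-1)m/M$ to be small. Here the threshold equals (6) as soon as $M\ge s+K\hat m$. The second term in the numerator is the exact cost of a smaller ambient space.

## III. Conclusion

We located the boundary between success and failure of iPursuit under the three data models of [1]. Theorem 1 holds at every sample size, while Theorems 2 and 3 are asymptotic. Noisy data, and the effect of sparsification beyond the threshold, are not treated here.

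## Proofs of Theorems and Auxiliary Lemmas

An event holds *with overwhelming probability* (w.o.p.) if its probability is $1-n^{-\omega(1)}$. All estimates are uniform over subspaces, indices and fixed vectors, so polynomially many such events may be intersected. A bound that holds w.o.p. for each fixed tolerance also holds w.o.p. for some tolerance $o(1)$. The positive constants $c_0$ and $C$ depend only on $\eta$ and may change between lines.

We use standard tools from [15]. In particular, an $R$-Lipschitz function $\phi$ of a standard Gaussian vector satisfies $\mathbb Ee^{t(\phi-\mathbb E\phi)}\le e^{t^2R^2/2}$. The Sudakov–Fernique inequality says that, of two centered Gaussian processes, the one with larger increment variances has the larger expected supremum.

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Put $Y_x=\mathrm{clip}(Z/\tau(x))$, with $Y_0=\mathrm{sign}\,Z$, and $v(x)=\mathbb EY_x^2$. The functions $\alpha$, $v$ and $F$ are continuous and positive on $[0,1)$.

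**Lemma 1.** *We have $\mathbb EZY_x=\alpha(x)$ and*
$$F(x)=\alpha(x)^2-xv(x)=\max_{|Y|\le1}\big[(\mathbb EZY)^2-x\,\mathbb EY^2\big],$$
*where $Y$ is any random variable defined jointly with $Z$. Moreover, $F'=-v$.*

**Proof.** The identities are clear at $x=0$, so let $x>0$. Gaussian integration by parts gives $\mathbb EZY_x=x/\tau$. The identity $ZY_x-\tau Y_x^2=(|Z|-\tau)_+$ then gives $F=\alpha^2-xv$.

For general $Y$, we may assume $a=\mathbb EZY\ge0$. Then
$$a^2-x\mathbb EY^2\le-a^2+\mathbb E\max_{|y|\le1}(2aZy-xy^2).$$
The right side has derivative $(2a/x)\big(\mathbb P(|Z|\le x/a)-x\big)$ in $a$. It is therefore largest at $a=\alpha(x)$, where it equals $F(x)$. Thus $F$ is a maximum of affine functions of $x$ and has the continuous subgradient $-v$. ∎

The least-norm formula gives
$$Q_p(w)=\min\Big\{\sum_lp_l\|e_l\|^2:\ \sum_lU_le_l=w\Big\}. \tag{7}$$
So $Q_p(w)$ and $\mathrm{tr}(P_lH_p^+)$ are concave in $p$. By Lemma 1, $p_lF(x_l(p))$ is a maximum of convex functions, and hence $\Psi$ is convex. Both $Q_p$ and $\Psi$ are homogeneous of degree one in $p$, and $\Psi(p)\ge F(1-\eta)\sum_lp_l$. In particular, $\nu_k$ is a finite norm.

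In Lemmas 2–4, the subspaces are indexed by $l=1,\dots,L$. Their sum is $\mathcal S$, and $\nu$ is the associated norm. Let $G_l\in\mathbb R^{m\times n}$, $g_l\in\mathbb R^n$, $f_l\in\mathbb R^m$ and $\theta_l\in\mathbb R$ be independent and standard Gaussian. With $A=[U_1G_1,\dots,U_LG_L]$ and $y=(y_1,\dots,y_L)$, put
$$X(c,y)=c^TAy+\sum_l\theta_l\|U_l^Tc\|\|y_l\|,$$
$$X'(c,y)=\sum_l\big(\|U_l^Tc\|\,g_l^Ty_l+\|y_l\|\,c^TU_lf_l\big).$$

**Lemma 2** ([10, Theorem 1.1], [13, Lemma 1]). *Let $c$ and $(y,t)$ range over compact sets, and let $\psi(c,y,t)$ be deterministic and continuous. Then $\min\max(X+\psi)$ stochastically dominates $\min\max(X'+\psi)$, whichever of $c$ and $(y,t)$ is the outer variable. The same holds for $-X$ and $-X'$.*

Gordon's hypotheses hold because the covariance of $X$ minus that of $X'$ is
$$\sum_l\big(\|U_l^Tc\|\|U_l^Tc'\|-c^TP_lc'\big)\big(\|y_l\|\|y_l'\|-y_l^Ty_l'\big).$$
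This is nonnegative, and it vanishes if $c=c'$ or $y=y'$.

By concentration, w.o.p. $|\theta_l|=o(\sqrt n)$, $\|f_l\|\le\sqrt m+o(\sqrt n)$ and $\|G_l\|\le3\sqrt n$. For deterministic $x$, the vector $y_l=\mathrm{clip}(g_l/\tau(x))$ satisfies w.o.p.
$$g_l^Ty_l=n\alpha(x)+o(n),\qquad\|y_l\|^2=nv(x)+o(n). \tag{8}$$
Also, w.o.p., for all $y_l\in[-1,1]^n$ and $x\in[0,1)$,
$$(g_l^Ty_l)^2\le n^2F(x)+nx\|y_l\|^2+o(n^2). \tag{9}$$
To see (9), consider the 1-Wasserstein distance between the empirical law of $g_l$ and $N(0,1)$. It has mean $O(n^{-1/2})$ and is $n^{-1/2}$-Lipschitz in $g_l$, so it is $o(1)$ w.o.p. Given $g_l$, couple $Z$ with a uniform index $J$ so that $\mathbb E|Z-g_l(J)|=o(1)$. Then apply Lemma 1 to $Y=y_l(J)$.

The next lemma collects standard facts. Part (a) is a Kashin-type bound, and (b) follows the argument used for the permeance statistic in [14].

**Lemma 3.** *Let $G$ be an $m\times n$ standard Gaussian matrix with $m\le(1-\eta)n$. Let $\rho$ be the expected norm of a column, and let $\Omega$ be the positive diagonal matrix for which all columns of $G\Omega$ have norm $\rho$. W.o.p., uniformly over unit vectors $u$:*

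*(a) $\|G^Tu\|_1\ge c_0n$;*

*(b) $\|G^Tu\|_1=(1+o(1))\,n\alpha(0)$ if $m\le\sqrt n$;*

*(c) $\|\Omega G^Tu\|_1=(1+o(1))\|G^Tu\|_1$.*

**Proof.** Use Lemma 2 with one block and (8) with $x=1-\eta$. This gives $\min_u\|G^Tu\|_1\ge n\big(\alpha(x)-\sqrt{xv(x)}\big)-o(n)$. Since $F(x)>0$, (a) follows.

Let $m\le\sqrt n$. Both $\|G^Tu\|_1$ and $\|\Omega G^Tu\|_1$ have mean $n\alpha(0)$. Symmetrization and contraction bound their expected uniform deviations by $4\sqrt{nm}=o(n)$. Gaussian concentration for the first, and bounded differences with increments $\rho\le n^{1/4}$ for the second, give (b) and (c). If $m>\sqrt n$, then $\|\Omega-I\|=o(1)$ w.o.p., which gives (c). ∎

**Lemma 4.** *Fix a nonzero $w\in\mathcal S$.*

*(a) Fix $p$ with $\sum_lp_l=1$, and numbers $\hat x_l\in[0,1)$. W.o.p., all $(y,t)$ with $\|y\|_\infty\le1$ and $Ay=tw$ satisfy*
$$t^2Q_p(w)\le\sum_lp_l\Big[n^2F(\hat x_l)+n\big(\hat x_l-x_l(p)\big)\|y_l\|^2\Big]+o(n^2).$$

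*(b) W.o.p., $\gamma(w;A)=(1+o(1))\,\nu(w)/n$.*

**Proof.** (a) By (7) and $\|G_l\|\le3\sqrt n$, it suffices to consider the compact set where $\|y\|_\infty\le1$ and $t^2Q_p(w)\le9n^2$. Define $E_1,E_2\ge0$ by
$$E_1^2=t^2Q_p(w)+n\sum_lp_lx_l(p)\|y_l\|^2,\qquad E_2^2=\sum_lp_l\big[n^2F(\hat x_l)+n\hat x_l\|y_l\|^2\big].$$
For $u\in\mathbb R^{L+1}$, let
$$\xi_u=u_0\sqrt{n/Q_p(w)}\;w-\sum_lu_lp_l^{-1/2}U_lf_l .$$
For unit $u$, we have $\mathbb EQ_p(\xi_u)\le n$, and $Q_p(\xi_u)^{1/2}$ is 1-Lipschitz in $f=(f_l)$ by (7). Hence $|Q_p(\xi_u)-\mathbb EQ_p(\xi_u)|\le\varepsilon n$, except with probability $Ce^{-c_0\varepsilon^2n}$.

This difference is a quadratic form in $u$. A $1/4$-net of the unit sphere has at most $9^{L+1}=e^{o(n)}$ points. So w.o.p. the difference is $o(n)\|u\|^2$ for all $u$.

Take $u_0=t\sqrt{Q_p(w)/n}$ and $u_l=\sqrt{p_l}\|y_l\|$, so that $\|u\|^2\le10n$. Uniformly in $(y,t)$, we obtain
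$$Q_p\Big(tw-\sum_l\|y_l\|U_lf_l\Big)=E_1^2+o(n^2).$$

Let $c$ range over $\{c\in\mathcal S:c^TH_pc=1\}$. For $\xi\in\mathcal S$, the maximum of $c^T\xi$ is $Q_p(\xi)^{1/2}$. By Cauchy–Schwarz and (9), $\sum_l\|U_l^Tc\|g_l^Ty_l\le E_2+o(n)$. Therefore, w.o.p.,
$$\min_{y,t}\max_c\,\big[t\,c^Tw-X'(c,y)-E_1+E_2\big]\ge-o(n).$$
By Lemma 2, the same holds with $X$ in place of $X'$. The $\theta$-terms of $X$ are $o(n)$, because $\sum_l\|U_l^Tc\|\le1$. If $Ay=tw$, it follows that $E_1\le E_2+o(n)$. Squaring gives (a).

(b) Apply (a) with $\hat x_l=x_l(p)$, $t=1/\gamma(w;A)$, and $p$ nearly attaining the supremum that defines $\nu(w)$. Since $\Psi(p)\ge F(1-\eta)$, this gives $\gamma(w;A)\ge(1-o(1))\nu(w)/n$.

For the reverse bound, scale $w$ so that $\nu(w)=n$. Then $\phi(p)=n^2\Psi(p)-Q_p(w)\ge0$ for all $p$. Hence $\phi(p)+\sum_l(p_l-\log p_l)$ has a minimizer in the open positive orthant, and at that point $\partial_l\phi\ge-1$ for all $l$. Fix this $p$, and write $x_l=x_l(p)$, $\alpha_l=\alpha(x_l)$ and $v_l=v(x_l)$.

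Let $R_l=U_l^TH_p^+/p_l$. Then $\sum_lU_lR_l$ is the identity on $\mathcal S$, and $\partial_lH_p^+=R_l^TR_l$. By Lemma 1, the inequality $\partial_l\phi\ge-1$ reads
$$\|R_lw\|^2+\sum_jnv_j\|R_lU_j\|_F^2\le n^2\alpha_l^2+1. \tag{10}$$

Define the linear maps $T_lf=R_l\sum_j\sqrt{nv_j}\,U_jf_j$. The left side of (10) is $\mathbb E\|R_lw-T_lf\|^2$, and $\|T_l\|_F\le n$. For an arbitrary arrangement, $\|R_lw-T_lf\|$ need not concentrate, so we first remove a few directions.

By (5), there is an integer $j_0$ with $j_0/\log n\to\infty$ and $Lj_0=o(n)$. Let $\mathcal E$ be the span of the top $j_0$ right singular vectors of every $T_l$ (all of them if there are fewer). Write $f=f'+f''$, with $f'\perp\mathcal E$ and $f''\in\mathcal E$. On $\mathcal E^\perp$, each $T_l$ has norm at most $n/\sqrt{j_0}$. So (10) and Gaussian concentration give, w.o.p.,
$$\|R_lw-T_lf'\|\le n\alpha_l+o(n),\qquad\|f''\|=o(\sqrt n).$$

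Take $y_l=\mathrm{clip}(g_l/\tau(x_l))$ and
$$e_l=R_lw-T_lf'-\sqrt{nv_l}\,f_l''-\big(\|y_l\|-\sqrt{nv_l}\big)f_l .$$
Then $w=\sum_lU_l(e_l+\|y_l\|f_l)$, and (8) gives $\|e_l\|\le g_l^Ty_l+o(n)$. Hence $c^Tw\le X'(c,y)+o(n)$ on the set $\{c\in\mathcal S:\sum_l\|U_l^Tc\|=1\}$.

Apply Lemma 2 with $c$ as the outer variable and $\|y\|_\infty\le1$. W.o.p., $c^Tw\le\|A^Tc\|_1+o(n)$ on this set. Lemma 3(a) gives $\|A^Tc\|_1\ge c_0n$ there. So $\gamma(w;A)\le1+o(1)$. ∎

Next we describe the solutions of (3) when the innovation dimension is large.

**Lemma 5.** *Let $\sqrt n<r\le(1-\eta)n$, let $\bar b_1,\dots,\bar b_n$ be independent standard Gaussian vectors in $\mathbb R^r$, and put $\sigma=n\alpha(r/n)/\sqrt r$. Fix $\varepsilon_n\to0$. Call $z$ an $i$-solution if, for some weights with $|\omega_j-1|\le\varepsilon_n$, it maximizes $z_i$ subject to $\sum_jz_j\bar b_j=0$ and $|z_j|\le\omega_j$ for $j\ne i$. W.o.p., all $i$-solutions $z,z^\circ$ and all $i'$-solutions $z'$ with $i'\neq i$ satisfy*
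$$\|z\|=(1+o(1))\sigma,\qquad z^Tz'=o(\sigma^2),$$
$$z_i-z_i^\circ=o(\sigma),\qquad\sum_{j\ne i}(z_j-z_j^\circ)^2=o(n).$$

**Proof.** Put $\delta=r/n$ and $\lambda=n\sqrt{F(\delta)/r}$. By Lemma 1, $\sigma^2=\lambda^2+nv(\delta)\ge c_0n$. We use Lemmas 3 and 4 with one block of $n-1$ or $n-2$ columns, which changes only the error terms. Since $\|\bar b_i\|=(1+o(1))\sqrt r$ w.o.p., Lemma 4(b) gives $z_i=(1+o(1))\lambda$ for every $i$-solution.

Fix $i\ne i'$, and let $B$ have the columns $\bar b_j$ with $j\ne i,i'$. Define the convex sets
$$\mathcal Y_\varepsilon(b)=\{y:\ \|y\|_\infty\le1+\varepsilon,\ \|By+\lambda b\|\le\varepsilon n\}.$$
Let $\varepsilon\ge n^{-1/8}$ tend to zero slowly enough. Then w.o.p. every $i$-solution, with coordinates $i$ and $i'$ deleted, lies in $\mathcal Y_\varepsilon(\bar b_i)$. The same holds for $i'$.

*Norms.* Let $y\in\mathcal Y_{2\varepsilon}(\bar b_i)$. By Lemma 3(a), $By+\lambda\bar b_i=By_0$ for some $y_0$ with $\|y_0\|_\infty=O(\varepsilon)$. Apply Lemma 4(a) with $w=\bar b_i$ to $(y-y_0)/(1+C\varepsilon)$. For deterministic $\hat x$, this gives
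$$F(\delta)\le F(\hat x)+(\hat x-\delta)\|y\|^2/n+o(1).$$
Take $\hat x=\delta\pm h$ for a small fixed $h$. If $\delta<h$, replace the second choice by the bound $\|y\|^2/n\le1+o(1)=v(0)+o(1)$. Since $F'=-v$ is uniformly continuous on $[0,1-\eta/2]$, letting $h\to0$ slowly yields
$$\|y\|^2=nv(\delta)+o(n)\qquad\text{for all }y\in\mathcal Y_{2\varepsilon}(\bar b_i).$$
By convexity and the parallelogram law, this set has diameter $o(\sqrt n)$. This proves every claim except the one on $z^Tz'$.

*Inner products.* By Markov's inequality, w.o.p. $B$ is such that $\{b:\mathcal Y_\varepsilon(b)\neq\emptyset\}$ has Gaussian measure at least $1/2$. Condition on such a $B$ and on $\bar b_{i'}$. Let $u$ be the least-norm element of $\mathcal Y_\varepsilon(\bar b_{i'})$, which exists w.o.p. The sets
$$\mathcal A_\pm=\{b:\ \pm y^Tu\ge0\text{ for some }y\in\mathcal Y_\varepsilon(b)\}$$
satisfy $\mathcal A_-=-\mathcal A_+$, so each has measure at least $1/4$.

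Since $\varepsilon^2r\ge n^{1/4}$, Gaussian concentration puts $\bar b_i$ within $\varepsilon\sqrt r$ of both sets w.o.p. As $\lambda\sqrt r\le n$, the set $\mathcal Y_{2\varepsilon}(\bar b_i)$ then contains vectors $y_\pm$ with $y_-^Tu\le0\le y_+^Tu$. By the diameter bound, all its elements have inner product $o(n)$ with $u$.

The restriction of $z'$ is within $o(\sqrt n)$ of $u$, by the diameter bound for $i'$. Coordinates $i$ and $i'$ contribute $O(\lambda)$. Thus $z^Tz'=o(n)+O(\lambda)=o(\sigma^2)$. ∎

**Lemma 6.** *Let $\nu$ be a norm on $\mathbb R^q$, and let $\bar a_1,\dots,\bar a_n$ be independent standard Gaussian vectors. Put $R=\max_{\|u\|=1}\nu(u)$, $\mu=\mathbb E\nu(\bar a_1)$ and $\Lambda=\mathbb E\max_j\nu(\bar a_j)$. Then*
$$R\le C\mu,\qquad \mu+R\sqrt{\log n}\le C\Lambda,\qquad\Lambda\le C\mu\sqrt{\log n}.$$
*Let $\beta_1,\dots,\beta_n$ be functions of $\|\bar a_1\|,\dots,\|\bar a_n\|$, and put $\Delta^2=\sum_j\beta_j^2\|\bar a_j\|^2/q$. For $u\ge1$,*
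$$\mathbb P\Big(\nu\Big(\sum_j\beta_j\bar a_j\Big)>Cu\Delta\Lambda\Big)\le n^{-u^2}.$$

**Proof.** There is a unit vector $e$ with $\nu(a)\ge R|e^Ta|$ for all $a$. Also, $\mu\le\Lambda\le\mu+R\sqrt{2\log n}$. These give the three inequalities.

Condition on the norms, and multiply the $j$th summand by an independent $\chi_q$ variable. The new sum has the law of $\sqrt q\,\Delta$ times a standard Gaussian vector. Since $\mathbb E\chi_q\ge\sqrt{2q/\pi}$, Jensen's inequality gives, for $t>0$ and $\Delta>0$,
$$\mathbb E\exp\Big(t\sqrt{2/\pi}\;\nu\Big(\sum_j\beta_j\bar a_j\Big)\Big/\Delta\Big)\le e^{t\mu+t^2R^2/2}.$$
Chernoff's bound completes the proof. ∎

**Proof of Theorem 1.** (a) Let $\lambda_i$ be the value of (3). By linear programming duality,
$$\lambda_i=\min\Big\{\sum_{j\ne i}|u^Tb_j|:\ u\in\mathcal J_k,\ u^Tb_i=1\Big\}. \tag{11}$$
Since $\mathcal J_k\cap\mathcal S_{-k}=\{0\}$, the projection onto $\mathcal J_k$ maps $\mathcal S_{-k}^\perp$ onto $\mathcal J_k$. So $1+\lambda_i$ is the value of (1) restricted to $c\perp\mathcal S_{-k}$.

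Choose $z\in\mathcal Z_i$ and $y$ with $D_kz=D_{-k}y$ and $\|y\|_\infty=\kappa_i$. Every feasible $c$ satisfies $\lambda_i=c^TD_{-k}y-\sum_{j\ne i}z_jc^Td_j$. Hence
$$\|D^Tc\|_1\ge1+\lambda_i+(1-\kappa_i)\|D_{-k}^Tc\|_1 .$$
This proves the claims for $\kappa_i\le1$.

Conversely, if some optimal direction is proper, then (1) has value $1+\lambda_i$. Duality for (1) gives $z$ and $y$ with $D_kz=D_{-k}y$, $z_i=\lambda_i$, and all other coordinates in $[-1,1]$. Then $D_kz\in\mathcal I_k$, so $z\in\mathcal Z_i$ and $\kappa_i\le1$.

(b) If $t_1<1$, then $\mathcal I_k=\mathrm{span}(U)$. For $z\in\mathcal Z_i$, the vector $e=\sum_{j\ne i}z_jd_j$ has norm at most $h_2$. Write $e=e_I+e_J$ along $\mathcal I_k$ and $\mathcal J_k$. Then $e_J=-\lambda_ib_i$, and
$$\|D_kz\|=\|\lambda_ia_i+e_I\|\le\frac{\|a_i\|\|e_J\|+\|b_i\|\|e_I\|}{\|b_i\|}\le\frac{h_2}{\sqrt{1-t_3^2}}.$$
For $w\in\mathcal S_l$ we have $\gamma(w;D_l)\le\|w\|/h_1$. Splitting $D_kz$ equally among the other $K-1$ clusters and using (4) gives $\kappa_i<1$. ∎

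**Proof of Theorem 2.** Multiplying all points by $\rho$ changes neither $\kappa_i$ nor $\Gamma$. We may therefore take $D_k=U_kG_k\Omega_k$, as in Lemma 3. The points of cluster $k$ are then $\omega_j(\bar a_j+\bar b_j)$, where $\bar a_j$ and $\bar b_j$ are independent standard Gaussian vectors in $\mathcal I_k$ and $\mathcal J_k$. Clusters with $\mathcal I_k=\{0\}$ contribute zero to both sides, so assume $q=\dim\mathcal I_k\ge1$. Let $R_k,\mu_k,\Lambda_k$ be the quantities of Lemma 6 for $\nu_k$ on $\mathcal I_k$.

Almost surely (3) has a unique maximizer. Indeed, a minimizer $u$ of (11) forces $z_j=-\mathrm{sign}(u^Tb_j)$ whenever $j\neq i$ and $u^Tb_j\ne0$. At most $r_k-1$ of the $b_j$ are orthogonal to $u$. They are independent, so the remaining coordinates are determined too.

Let $\tilde z$ be $\Omega_k$ times this maximizer. It maximizes $\tilde z_i$ subject to $\sum_j\tilde z_j\bar b_j=0$ and $|\tilde z_j|\le\omega_j$ for $j\neq i$. It depends only on the $\bar b_j$ and the norms $\|\bar a_j\|$, so Lemma 6 applies conditionally on the $\bar b_j$. The vector $w_i=\sum_j\tilde z_j\bar a_j$ is independent of $D_{-k}$. Lemmas 3(c) and 4(b) therefore give, w.o.p. for all $i$,
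$$\kappa_i=(1+o(1))\,\nu_k(w_i)/n. \tag{12}$$

We will construct vectors $\zeta_i$, each standard Gaussian in the corresponding $\mathcal I_k$, such that uniformly in $i$
$$\frac{\nu_k(w_i)}{n}=\alpha\Big(\frac{r_k}n\Big)\frac{\nu_k(\zeta_i)}{\|\bar b_i\|}+o_P(\Gamma). \tag{13}$$
We will also show that the maximum over $i$ of the main term is $(1+o_P(1))\Gamma$. Together with (12) and Theorem 1, this proves the theorem. There are two kinds of clusters.

*Clusters with $r_k\le\sqrt n$.* Apply Lemma 3(c), and then Lemma 3(b) in dimension $r_k$. For unit $u\in\mathcal J_k$, this gives $\sum_{j\ne i}\omega_j|u^T\bar b_j|=(1+o(1))n\alpha(0)$, since the omitted term is at most $\sqrt m$. By duality,
$$\tilde z_i=(1+o(1))\,n\alpha(r_k/n)/\|\bar b_i\| .$$

W.o.p., in a fixed orthonormal basis of $\mathcal I_k$, every coordinate of every $\omega_j\bar a_j$ has magnitude at most $\log n$. Lemma 6, with $\Delta\le\sqrt n\log n$ and $u=\log n$, gives
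$$\nu_k(w_i-\tilde z_i\bar a_i)\le\mu_k\sqrt n\,\log^3n .$$

Since $R_k\le C\mu_k$, the Paley–Zygmund inequality gives $\mathbb P(\nu_k(\bar a_j)\ge\mu_k/2)\ge c_0$. W.o.p. this event occurs for some $j$, while all $\|\bar b_j\|\le2n^{1/4}$. Hence $\Gamma\ge c_0\mu_kn^{-1/4}$, and (13) holds with $\zeta_i=\bar a_i$. The main terms are exactly the terms of $\Gamma$ for these clusters.

*Clusters with $r_k>\sqrt n$.* Now $\omega_j=1+o(1)$ and $\|\bar b_j\|=(1+o(1))\sqrt{r_k}$ w.o.p. Put $\sigma_k=n\alpha(r_k/n)/\sqrt{r_k}$. Let $z^\circ$ be the $i$-solution with unit weights, which depends only on the $\bar b_j$, and set
$$\zeta_i=\sum_jz_j^\circ\bar a_j\big/\|z^\circ\| .$$
Given the $\bar b_j$, the $\zeta_i$ are jointly Gaussian and each is standard. By Lemma 5, w.o.p. their cross-covariances are $o(1)$ multiples of the identity.

W.o.p., $\sum_j\|\bar a_j\|^4/q^2=O(n)$. This follows from Hoeffding's inequality after truncating the terms, whose means are at most 3, at $\log^4n$. For $j\ne i$, put $\beta_j=\tilde z_j-z_j^\circ$. Then $|\beta_j|\le3$, and $\|\beta\|=o(\sqrt n)$ by Lemma 5. By Cauchy–Schwarz,
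$$\sum_{j\ne i}\beta_j^2\|\bar a_j\|^2/q\le3\|\beta\|\cdot O(\sqrt n)=o(\sigma_k^2).$$
Now write
$$w_i-\sigma_k\zeta_i=(\|z^\circ\|-\sigma_k)\zeta_i+(\tilde z_i-z_i^\circ)\bar a_i+\sum_{j\ne i}\beta_j\bar a_j .$$
The first two coefficients are $o(\sigma_k)$ by Lemma 5. By Gaussian concentration, $\nu_k(\zeta_i)$ and $\nu_k(\bar a_i)$ each exceed $Cu\Lambda_k$ with probability at most $n^{-u^2}$. Apply Lemma 6 to the last sum, and let $u\to\infty$ slowly. W.o.p.,
$$\nu_k(w_i)=\sigma_k\nu_k(\zeta_i)+o(\sigma_k\Lambda_k). \tag{14}$$

Let $V=\max\sigma_k\nu_k(\zeta_i)$ and $V^\circ=\max\sigma_k\nu_k(\bar a_i)$, both over all points of all clusters of this kind. Put $\Lambda_*=\mathbb EV^\circ$, so that $\Lambda_*\ge\sigma_k\Lambda_k$ for each such $k$.

Condition on all the $\bar b_j$. Then $V$ is the supremum of the Gaussian process $\sigma_ke^T\zeta_i$, indexed by $i$ and by $e\in\mathcal I_k$ in the dual unit ball of $\nu_k$. The same holds for $V^\circ$ with $\bar a_i$ in place of $\zeta_i$. The increment variances of the two processes agree up to a factor $1+o(1)$. So Sudakov–Fernique shows that the conditional mean of $V$ is $(1+o(1))\Lambda_*$.

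All standard deviations in both processes are at most $\max_k\sigma_kR_k\le C\Lambda_*/\sqrt{\log n}$. By Gaussian concentration, $V/\Lambda_*$ and $V^\circ/\Lambda_*$ tend to one in probability.

Finally, $V^\circ/n$ is $1+o(1)$ times the largest term of $\Gamma$ among these clusters. Thus (14) gives (13), and the claim about the maximum follows. ∎

**Proof of Corollary 1.** Suppose the spans of the $\hat U_l$, $l\ne k$, are independent. Let $w=w_0+\sum_{l\ne k}\hat U_le_l$, with $w_0\in\mathrm{span}(U)$. Then (7) gives
$$Q_p(w)=\frac{\|w_0\|^2}{\sum_lp_l^{-1}}+\sum_lp_l\|e_l\|^2,\qquad nx_l(p)=\hat m+\frac{s\,p_l^{-1}}{\sum_jp_j^{-1}} .$$
Suppose all $\|e_l\|^2$ equal a common value $E$. Then $Q_p(w)$ is symmetric and concave in $p$, while $\Psi$ is symmetric and convex. Averaging over permutations shows that equal weights maximize their ratio. Hence
$$\nu_k(w)^2=\frac{\|w_0\|^2+L^2E}{L^2F(x_0)}. \tag{15}$$
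If instead all $\|e_l\|^2=(1+o(1))E$, then $Q_p(w)$ changes by a factor $1+o(1)$ uniformly in $p$, and so does (15).

When $t_1<1$, we have $\mathcal I_k=\mathrm{span}(U)$ and $r_k=\hat m$. Taking $E=0$ gives the formula for $\Gamma$. If $\hat m/\log n\to\infty$, chi-square concentration gives $\|a_i\|^2/\|b_i\|^2=(1+o(1))s/\hat m+o(1)$ w.o.p. This yields (6). ∎

**Proof of Theorem 3.** If $r\le0$, then $\mathcal S_k\subseteq\mathcal S_{-k}$ almost surely. Otherwise, the spans of the $\hat U_l$, $l\ne k$, are almost surely independent. Call their sum $\mathcal W$. Then
$$\mathcal I_k=\mathrm{span}(U)\oplus\big(\mathcal W\cap\mathrm{span}(\hat U_k)\big).$$
Given the other subspaces, the second summand is a uniform subspace of $\mathcal W$ of dimension $\hat m-r$. In particular, $r_k=r$.

Let $\zeta=w_0+w'$ be standard Gaussian in $\mathcal I_k$, split along these summands. Since $r/\log n\to\infty$, w.o.p.
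$$\|w_0\|^2=(1+o(1))s+o(r),\qquad\|w'\|^2=(1+o(1))(\hat m-r)+o(r). \tag{16}$$
If $r=\hat m$, then $w'=0$. Suppose $r<\hat m$, so that $M-m=r+(L-1)\hat m$. Write $w'=\sum_l\hat U_le_l$. We claim that w.o.p.
$$\|e_l\|^2=(1+o(1))\,\frac{M-m}{Lr}\,\|w'\|^2. \tag{17}$$

The direction of $w'$ is uniform in $\mathcal W$. So, to prove (17), we may take $w'$ to be the projection onto $\mathcal W$ of an independent standard Gaussian vector $\xi$. Then $\|w'\|^2\sim\chi^2_{L\hat m}$.

Realize $\mathrm{span}(\hat U_l)$ as the range of a matrix $T$ with $\hat m$ independent standard Gaussian columns in $\mathrm{span}(U)^\perp$. Let $T_2$ be the projection of $T$ onto the sum of the other $L-1$ components of $\mathcal W$, and put $T_1=T-T_2$. Given these components, $T_1$ and $T_2$ are independent Gaussian matrices in dimensions $\hat m+r$ and $(L-1)\hat m$.

Least squares gives $\hat U_le_l=T\beta$, where $\beta=(T_1^TT_1)^{-1}T_1^T\xi$. Moreover,
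$$\|T_1\beta\|^2\sim\chi^2_{\hat m},\qquad\|\beta\|^2\sim\chi^2_{\hat m}/\chi^2_{r+1},\qquad\|T_2\beta\|^2/\|\beta\|^2\sim\chi^2_{(L-1)\hat m}.$$
The middle law uses the Wishart identity $1/\big(u^T(T_1^TT_1)^{-1}u\big)\sim\chi^2_{r+1}$ for a fixed unit vector $u$ [16, Section 3.2]. Hence w.o.p. $\|e_l\|^2=(1+o(1))\hat m(M-m)/r$, which proves (17).

Combine (15)–(17) with $\|\bar b_i\|^2=(1+o(1))r$. W.o.p.,
$$\alpha(r/n)^2\,\nu_k(\zeta)^2/\|\bar b_i\|^2=(1+o(1))\Gamma_0^2+o(1).$$
Here the error $o(r)$ in $\|w'\|^2$ is a relative error if $\hat m>2r$. Otherwise it contributes $o(1)$, because $M-m\le L\hat m\le2Lr$.

This estimate applies to every $\bar a_i$, and hence to $\Gamma$. It also applies to every $\zeta_i$. Relations (12) and (13) are uniform over arrangements, so they hold conditionally on the subspaces. They give $\max_i|\kappa_i-\Gamma_0|=o_P(1+\Gamma_0)$, and Theorem 1 completes the proof. ∎
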